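# Well-Conditioned Newton Systems Are Not Enough: Polynomial Matrix-Vector Lower Bounds for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum interior point methods (QIPMs) scale well when their Newton systems stay well conditioned. In that case, however, each Newton system can also be solved classically with a few matrix-vector products. We ask whether the whole linear optimization problem can then be solved with polylogarithmically many products, and we show that it cannot. We construct problems with $n$ variables whose Newton matrices have constant condition number on the entire central path, from a given starting point to the optimum. To reach inverse-polynomial accuracy on them, deterministic algorithms need $\Omega((n/\log n)^{1/6})$ products and randomized algorithms need $\Omega((n/\log n)^{1/8})$. With polylogarithmically many adaptive rounds, $n/\operatorname{polylog}n$ products are needed, which is nearly tight. The bounds hold for exact products and unlimited computation, whether or not the algorithm follows the central path.

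## 1 Introduction

We study the linear optimization (LO) problem and its dual,

$$\min\{c^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},\tag{D}$$

where $A\in\mathbb R^{m\times n}$ has full row rank and both problems are strictly feasible. For each $\mu>0$, exactly one feasible triple $(x(\mu),y(\mu),s(\mu))$ has $x_is_i=\mu$ for all $i$. These $\mu$-centers form the central path. Write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. The Newton system of the dual logarithmic barrier method can be written with the normal matrix or with the augmented matrix,

$$H(\mu)=AS(\mu)^{-2}A^T,\qquad M(\mu)=\begin{bmatrix}S(\mu)^2&A^T\\A&0\end{bmatrix}.$$

Short-step interior point methods (IPMs) solve $O(\sqrt n)$ Newton systems each time they halve $\mu$ [1]. The fastest classical methods for dense problems reduce the total work to matrix multiplication time by forming or maintaining explicit inverses [2, 3]. Matrix-free methods access $A$ only through products $Ax$ and $A^Ty$. Examples are IPMs based on conjugate gradients (CG) and the primal-dual hybrid gradient method [4].

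QIPMs pass the Newton system to a quantum linear solver [5, 6]. Mohammadisiahroudi, Wu, Sampourmahani, Harkness, and Terlaky [7] present a framework that also moves the matrix-vector products of the inner iterations to the quantum computer; see also [8]. Their bound rests on the condition number remaining $O(\kappa_0)$, where $\kappa_0$ is its initial value. They argue for a quantum advantage by comparison with a CG implementation of the same IPM, which uses about $\sqrt n$ products per halving of $\mu$.

That comparison concerns one classical algorithm, and it leaves a question open.

> If every Newton system on the central path is well conditioned, can some classical algorithm solve the LO problem with polylogarithmically many matrix-vector products?

A positive answer would give a classical algorithm with the nearly quadratic scaling claimed in [7]. It is also plausible. The barrier function is well conditioned at each of its minimizers, and the method of [3] recenters after a long step in nearly quadratic time once a projection matrix has been formed.

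Known lower bounds do not settle the question. The polynomial bounds for linear systems and quadratic problems [9, 10, 11] use ill-conditioned matrices. The bounds for matrix games [12] make no promise about the central path. Constructions of long central paths [13, 14] constrain only methods that follow the path. To our knowledge, no superlogarithmic lower bound was known when the condition number is bounded along the path.

In this work, we answer the question negatively. We build an LO problem whose central path pulls a chain of vector variables away from the origin, one after another, in hidden directions. An unsupported chain would be ill conditioned. We therefore add constraints that move with the chain, so that each variable is held by a nearly active constraint at every moment. Which constraints these are depends on the hidden directions.

Hidden chains are a classical device for lower bounds [15, 16, 17], and repeated constraints were used to steer the central path in [13]. Our deterministic argument uses the pigeonhole method for partial colorings [18]. Our randomized argument tracks the information gained about a planted vector, as in [19]. The new ingredients are the moving constraints and an information inequality sharp enough to be iterated along a chain of polynomial length.

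Section 2 gives the model and the main result. Section 3 constructs the LO problem and analyzes its central path. Section 4 proves the lower bounds. Section 5 transfers them to the augmented matrix used in [7] and discusses the implications for QIPMs. Section 6 concludes.

## 2 Matrix-Free Algorithms and the Main Result

Norms are Euclidean or spectral unless marked otherwise, and $\Pi_V$ is the orthogonal projection onto $V$. All constants in $O,\Omega,\Theta$ are absolute, and $n$ is larger than an absolute constant.

An instance is **$\kappa$-conditioned** if $H(\mu)$ has condition number at most $\kappa$ for every $\mu\in(0,1]$.

An **$(R,Q)$-algorithm**, with $1\le R\le Q$, is given $b$, $c$, and the exact center for $\mu=1$. It works in at most $R$ rounds. In each round it requests a batch of products $Ax$ and $A^Ty$ with real vectors of its choice and receives the exact results. It requests at most $Q$ products in total. All other computation is free.

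Let $\mathrm{OPT}$ be the optimal value. An **$\epsilon$-solution** is either of the following:

- a vector $y$ with $\|(A^Ty-c)_+\|\le\epsilon$ and $b^Ty\ge\mathrm{OPT}-\epsilon$;
- a vector $x\ge0$ with $\|Ax-b\|\le\epsilon$ and $c^Tx\le\mathrm{OPT}+\epsilon$.

**Theorem 1.** *There are absolute constants $\kappa_*$ and $c_*>0$ for which the following hold.*

*(a) If $R^5Q\le c_*n/\log n$, then every deterministic $(R,Q)$-algorithm fails to return a $(1/n)$-solution on some $\kappa_*$-conditioned instance with $n$ primal variables.*

*(b) If $R^7Q\le c_*n/\log n$, then there is a distribution over such instances on which every randomized $(R,Q)$-algorithm returns a $(1/n)$-solution with probability at most $1/n$.*

*The instances satisfy $\|A\|=O(1)$, $\|b\|,\|c\|=O(\sqrt n)$, and $m,\ n-m=\Theta(n)$.*

Taking $R=Q$ gives the exponents $1/6$ and $1/8$.

## 3 An LO Problem with Moving Constraints

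Fix integers $T\ge2$ and $d\ge1$. A **pattern** is a nonzero vector in $\{0,\pm1\}^d$. The problem depends on a public pattern $u_1$ and on hidden matrices $W_2,\dots,W_T\in\mathbb R^{d\times d}$. Set

$$K=32,\quad \Lambda=32KT^2,\quad k_j=K(T+1-j),\quad \gamma_j=\frac12+\frac{j}{8T},\quad N=C_0T\Lambda^2,$$

where $C_0$ is a sufficiently large absolute integer.

We describe the problem in the form (D). Its variables are scalars $\tau,\theta$ and vectors $z_j,p_j,h_j\in\mathbb R^d$ for $1\le j\le T$. Define the affine expressions

$$\nu=\tau+2\theta,\qquad \phi_j=1+\Lambda(\tau-2\gamma_j+\gamma_j^2\nu)\quad(0\le j\le T+1),$$

$$\sigma_1=(\phi_0-1)u_1-z_1,\qquad \sigma_j=W_jz_{j-1}-z_j\quad(2\le j\le T).$$

The following slacks must be nonnegative, for $1\le j\le T$ and $1\le i\le d$.

| Name | Slacks | Copies of each |
|---|---|---|
| clock | $1-\tau,\quad 1+\tau,\quad\theta$ | $Nd$ |
| wall | $\phi_j\mp z_{j,i}$ | $1$ |
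| anchor | $p_{j,i}\mp z_{j,i}$ | $1$ |
| link | $(h_{j,i}\mp\sigma_{j,i})/k_j$ | $k_j^2$ |

The links will pull $z_j$ away from zero. The anchors hold it until it starts to move, and the walls hold it afterwards.

There are $O(T^5d)$ constraints so far, and we assume there are at most $n/2$. To reach exactly $n$, we add variables $\omega_l\ge0$ and list each of these constraints two or three times. Then $m$ and $n-m$ are both $\Theta(n)$. The vector of dual variables is

$$y=(\sqrt{Nd}\,\tau,\ \sqrt{Nd}\,\theta,\ z,\ p,\ h,\ \omega).$$

This defines $A$ and $c$. The slacks determine $y$, so $A$ has full row rank.

Let $y^0$ be the point with $\tau=1/2$, $\theta=3/4$, $z=0$, $p_{j,i}=2$, $h_{j,i}=2k_j$, and $\omega_l=1$. At this point $\phi_j=1+Kj^2$ and $\sigma_j=0$, so its slack vector $s^0$ is positive. Put $x_i^0=1/s_i^0$ and $b=Ax^0$. Then $(x^0,y^0,s^0)$ is the center for $\mu=1$.

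Opposite constraints in each wall, anchor, and link pair have equal slacks at $y^0$. The components of $b$ for $z_{j,i}$, $p_{j,i}$, and $h_{j,i}$ are therefore $0$, $-1$, and $-k_j$. **The vectors $b$, $c$, and the starting center do not depend on the hidden matrices.**

Set $\eta=n^{-2}$. We call the hidden matrices **compatible** with patterns $u_2,\dots,u_T$ if there are matrices $\overline W_j$ with

$$\|\overline W_j\|\le1,\qquad \overline W_ju_{j-1}=u_j,\qquad \overline W_j^Tu_j=u_{j-1},\qquad \|W_j-\overline W_j\|\le2\eta,\tag{1}$$

such that entry $(i,i')$ of $\overline W_j$ is zero whenever $u_{j,i}u_{j-1,i'}=0$.

**Theorem 2.** *Suppose the hidden matrices are compatible with $u_2,\dots,u_T$.*

*(i) We have $\|A\|=O(1)$ and $\|b\|,\|c\|=O(\sqrt n)$. For every $\mu\in(0,1]$, all eigenvalues of $\mu^2H(\mu)=AX(\mu)^2A^T$ are $\Theta(1)$. Moreover, $\|x(\mu)\|_\infty=O(1)$ and $\|y(\mu)\|=O(\sqrt n)$.*

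*(ii) A fixed rule, independent of the hidden data, turns every $(1/n)$-solution into a vector $v\in\{\pm1\}^d$ that agrees with $u_T$ on the support of $u_T$.*

### 3.1 The Central Path of the Ideal Problem

We first take $W_j=\overline W_j$. Write $t=1/\mu\ge1$ and $\Phi(y)=-\sum_i\log s_i$. The center minimizes $\Phi(y)-tb^Ty$.

Each coordinate of $h$ minimizes a function of the form

$$tkh-k^2\log(h-\sigma)-k^2\log(h+\sigma),$$

and each coordinate of $p$ does the same with $k=1$. Differentiation gives

$$h=k/t+\sqrt{(k/t)^2+\sigma^2}.\tag{2}$$

Thus the smaller of the slacks $(h\mp\sigma)/k$ lies in $(1/t,2/t]$, and the larger exceeds it by $2|\sigma|/k$. The derivative of the minimum value with respect to $\sigma$ is $tf(k,\sigma)$, where

$$f(k,\sigma)=k\,\psi(t\sigma/k),\qquad \psi(\xi)=\frac{\xi}{1+\sqrt{1+\xi^2}}.$$

We call $f$ the **force**. It satisfies $|f|\le k$, and we extend it continuously by $f(0,\sigma)=0$.

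**Lemma 1.** *For $k>0$,*

$$|\partial_kf|\le1,\qquad 0<\partial_\sigma f\le\min\{t/2,\ k^2/(t\sigma^2)\}.\tag{3}$$

*If $k\ge K$ and $\sigma-12\ge\sigma'\ge0$, then*

$$f(k,\sigma)-f(k-K,\sigma')\ge2.\tag{4}$$

*Proof.* With $\xi=t\sigma/k$ and $r=\sqrt{1+\xi^2}$,

$$\partial_\sigma f=\frac{t}{r(1+r)},\qquad \partial_kf=\psi(\xi)\Big(1-\frac1r\Big).$$

This gives (3). For $\sigma\ge0$ both derivatives are nonnegative. The first is at least $1/6$ when $r\le2$, and the second is at least $1/6$ when $r\ge2$. Integrating along the segment from $(k-K,\sigma')$ to $(k,\sigma)$ gives (4). ∎

**Lemma 2.** *The center of the ideal problem has $z_j=\alpha_ju_j$ for scalars $\alpha_j$. Put $\alpha_0=\phi_0-1$. For all $t\ge1$ and $1\le j\le T$:*

1. *$1-\tau$ and $\theta$ lie in $[1/(4t),1/t]$, and $3/4\le\phi_j=O(\Lambda)$.*
2. *Every wall slack is at least $1/(8Kt)$.*
3. *$\min\{|\alpha_j|,\ \phi_j-\alpha_j\}\le8K/t$.*
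4. *If $t\ge4$, then $\phi_j-\alpha_j\le1/t$, $\alpha_{j-1}-\alpha_j\ge1$, and $\alpha_T\ge1$.*

*Proof.* **Step 1: reduction to scalars.** Minimize the barrier function subject to $z_j\in\mathbb Ru_j$ for all $j$. The forces act coordinatewise and are odd, so by (1) the gradient with respect to $z_j$ is a multiple of $u_j$. At the restricted minimizer it is also orthogonal to $u_j$, so it vanishes. The restricted minimizer is therefore the center.

With $\lambda_j=\alpha_{j-1}-\alpha_j$, the optimality conditions are

$$f(k_j,\lambda_j)-f(k_{j+1},\lambda_{j+1})=\psi(t\alpha_j)+\frac1t\Big(\frac1{\phi_j-\alpha_j}-\frac1{\phi_j+\alpha_j}\Big).\tag{5}$$

For $j=T$ the second force is zero because $k_{T+1}=0$, and we set $\lambda_{T+1}=0$.

The right side of (5) has the sign of $\alpha_j$. Summing (5) from $j$ to $T$ and inducting backwards shows that $\alpha_0,\dots,\alpha_T$ have a common sign and that $|\alpha_j|$ is nonincreasing.

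**Step 2: the clock.** Define continuous functions $\varepsilon_1,\varepsilon_2$ of $t$ by

$$\frac{2\tau}{1-\tau^2}=t\Big(\frac43+\varepsilon_1\Big),\qquad \frac1\theta=t\Big(\frac43+\varepsilon_2\Big).\tag{6}$$

Both vanish at $t=1$. Let $\varepsilon_0=136K/(C_0\Lambda)$. Until Step 5, assume $|\varepsilon_1|,|\varepsilon_2|\le\varepsilon_0$.

By (6),

$$\frac1\tau-\tau=\frac{2}{t(4/3+\varepsilon_1)},\qquad \nu-\tau=\frac{2}{t(4/3+\varepsilon_2)},$$

so $|\nu-1/\tau|\le4\varepsilon_0$. Also $1/2-\varepsilon_0\le\tau<1$, and $\tau\ge4/5$ when $t\ge4$. Completing the square gives

$$\phi_j=1+\delta+\frac{K\nu}{2}(\ell-j)^2,\qquad \delta=\Lambda\Big(\tau-\frac1\nu\Big),\qquad \ell=8T\Big(\frac1\nu-\frac12\Big).$$

For $C_0$ large enough, we conclude that

$$|\delta|\le\tfrac14,\qquad \tfrac12\le\nu\le3,\qquad \ell\ge-1,\qquad \ell\ge2T\ \text{ if }t\ge4.\tag{7}$$

Part 1 follows from (6) and (7).

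If $\alpha_0<0$, then $t<4$ and $|\alpha_j|\le|\alpha_0|\le1/4$, so parts 2–4 hold. In Steps 3 and 4 we may therefore assume that all $\alpha_j\ge0$. Put

$$g_j=\phi_j-\alpha_j,\qquad \bar\lambda_j=\phi_{j-1}-\phi_j=K\nu(\ell-j+\tfrac12).$$

Then $g_0=1$, and $\lambda_j=\bar\lambda_j+g_j-g_{j-1}$ for $1\le j\le T$. Let

$$D_j=f(k_j,\bar\lambda_j)-f(k_{j+1},\bar\lambda_{j+1}).$$

**Step 3: no wall is too close.** On the segment joining the two arguments in $D_j$, we have $\partial_\sigma f\le2$. For $t\le4$ this is immediate from (3). For $t\ge4$ it follows from (3) because (7) gives $\sigma\ge k/2$ on the segment. Hence $D_j\le K+2K\nu\le7K$.

Let $j$ minimize $g_j$ over $0,\dots,T$. If $j=0$, the minimum is $1$. Otherwise $\lambda_j\le\bar\lambda_j$, and $\lambda_{j+1}\ge\bar\lambda_{j+1}$ unless $j=T$. The left side of (5) is then at most $D_j$, so

$$\frac1{tg_j}\le7K+\frac43\le8K.$$

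The remaining wall slacks are at least $3/4$. This proves part 2.

**Step 4: every variable is held.** Let $J=\min\{T,\max\{0,\lfloor\ell\rfloor\}\}$, and let $j$ maximize $g_j$ over $0,\dots,J$. There are three cases.

- If $j=0$, then $g_j=1$.
- If $1\le j\le\ell-1$, then $j=T$ or $j+1\le J$. The comparisons of Step 3 are reversed, so the left side of (5) is at least $D_j$. By (4), $D_j\ge2$. Since $\psi\le1$, we get $g_j\le1/t$.
- Otherwise $|j-\ell|\le1$, and $g_j\le\phi_j\le2K$.

Thus $g_j\le2K$ for all $j\le J$. If $J<T$, then $|J-\ell|\le1$, so $\alpha_j\le\alpha_J\le\phi_J\le2K$ for all $j>J$. This proves part 3 for $t\le4$.

For $t\ge4$ we have $\ell\ge T+2$. Then $J=T$, the third case cannot occur, and every $g_j$ lies in $(0,1]$. Consequently $\lambda_T\ge\bar\lambda_T-1\ge12$, and $\lambda_j-\lambda_{j+1}\ge K\nu-2\ge12$ for $j<T$. Now (4) and (5) give $g_j\le1/t$ for every $j\ge1$. Also $\alpha_T\ge\phi_T-1\ge1$. This proves part 4 and the rest of part 3.

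**Step 5: removing the assumption.** The derivatives of $\phi_0,\dots,\phi_T$ with respect to $\tau$ and $\theta$ are at most $2\Lambda$. By part 2 and the bound $|f(k_1,\cdot)|\le KT$, the walls and the first link contribute at most

$$2\Lambda\,(2Td\cdot8Kt+d\cdot KTt)=34K\Lambda Tdt$$

in absolute value to $\partial_\tau\Phi$ and to $\partial_\theta\Phi$. The same bound with $t=1$ holds at $y^0$. The equation $\nabla\Phi(y)=t\nabla\Phi(y^0)$ therefore gives

$$|\varepsilon_1|,|\varepsilon_2|\le68K\Lambda T/N=\varepsilon_0/2.$$

So the continuous function $\max_i|\varepsilon_i|$ starts at zero and never takes a value in $(\varepsilon_0/2,\varepsilon_0]$. The assumption of Step 2 thus holds for all $t\ge1$. ∎

### 3.2 Proof of Theorem 2

First, $\|A\|=O(1)$. The scaling of the clock variables and of the link slacks cancels their multiplicities. The clock coefficients in the walls and the first link have squared Frobenius norm $O(Td\Lambda^2/(Nd))=O(1)$. Finally, $\|W_j\|\le2$.

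Since $Td\Lambda^2\le n$, the vectors $x^0,y^0,s^0$ have norm $O(\sqrt n)$. Hence so do $b$ and $c$.

**A trial point.** Fix $t\ge1$ and start from the ideal center. Keep $\tau,\theta,\omega$ and all $z_{j,i}$ with $u_{j,i}\ne0$. Put $\Delta_1=0$. For $j=2,\dots,T$ in order, let $\Delta_j=(W_j-\overline W_j)z_{j-1}$, using the already modified $z_{j-1}$. For each $i$ with $u_{j,i}=0$, choose $z_{j,i}$ between $0$ and $\Delta_{j,i}$ so that

$$f(k_j,\Delta_{j,i}-z_{j,i})=\psi(tz_{j,i}).\tag{8}$$

This is possible by the intermediate value theorem. Finally, set $p$ and $h$ by (2).

The matrix $\overline W_j$ annihilates the modifications of $z_{j-1}$. Hence $\sigma_{j,i}=\lambda_ju_{j,i}+\Delta_{j,i}$ on the support of $u_j$, and $\sigma_{j,i}=\Delta_{j,i}-z_{j,i}$ off it. The trial point has norm $O(\sqrt n)$, and $\|\Delta\|=O(\eta\sqrt n)$.

**Its Hessian.** By Lemma 2 and (2), all slacks at the trial point are $\Omega(1/t)$. Call a constraint *tight* if its slack is at most $18K/t$.

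The constraints $1-\tau$, $\theta$, and $\omega_l$ are tight. So is one constraint from every anchor pair and every link pair. In addition, each $(j,i)$ falls under at least one of the following cases.

- We have $u_{j,i}\neq0$ and $|\alpha_j|\le8K/t$. Then both anchors are tight.
- We have $u_{j,i}\ne0$ and $\phi_j-\alpha_j\le8K/t$. Then one wall is tight.
- We have $u_{j,i}=0$. The link force is at most $1$ in absolute value by (8), so $|\sigma_{j,i}|\le k_j/t$. Then both link constraints are tight.

Consider a displacement of $y$ that changes the tight slacks of the ideal problem by a vector of norm at most $1$. The clock and padding constraints bound the displacements of their variables by $O(1)$. Hence the changes in $\phi_0,\dots,\phi_T$, each repeated $d$ times, have norm $O(1)$.

The three cases now bound the displacement of $z$ by $O(1)$. In the third case we use that $\sigma_{j,i}=-z_{j,i}$ identically in the ideal problem. The tight anchors and links then bound the displacements of $p$ and $h$ by $O(1)$.

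So the tight columns of the ideal matrix have least singular value $\Omega(1)$. The actual matrix differs from it by $O(\eta)$ in norm. At the trial point, all eigenvalues of $AS^{-2}A^T$ are therefore $\Theta(t^2)$.

**Its gradient.** We compare the gradient of $\Phi/t-b^Ty$ at the trial point with that of the ideal problem at its center, which is zero. The components for $p,h,\omega$ vanish. The other components change for four reasons.

- Link forces on the supports change by at most $k_1^2|\Delta_{j,i}|\le n|\Delta_{j,i}|$. This follows from (3), with part 4 of Lemma 2 when $t\ge4$.
- Link forces appear off the supports. They cancel the new anchor forces by (8), and $\overline W_j^T$ annihilates them.
- The matrices $(W_j-\overline W_j)^T$ act on link forces of total norm at most $k_1\sqrt{Td}\le n$.
- Wall slacks off the supports change by $|z_{j,i}|\le|\Delta_{j,i}|$ and remain at least $1/2$.

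The gradient thus has norm $O(\eta n^{3/2})=O(n^{-1/2})$. By the Hessian bound, the Newton decrement of $\Phi-tb^Ty$ is $O(n^{-1/2})$, uniformly in $t$.

If a self-concordant function has Newton decrement $\varrho<1$ at a point, its minimizer is within $\varrho/(1-\varrho)$ of that point in the local norm [16, Theorem 4.1.13]. Here the local norm of a displacement is the Euclidean norm of the relative changes of the slacks. Each central slack is therefore within a factor $2$ of its trial value, and the center is within distance $O(1/t)$ of the trial point. Since $x_i=1/(ts_i)$, part (i) follows.

**Decoding.** Let $(x',y',s')$ be the center for $t=n^2$. Its duality gap is $1/n$.

Suppose $y$ is a dual $(1/n)$-solution and $s=c-A^Ty$. Then $x'^Ts\le2/n$, so $x'^Ts_+=O(n^{-1/2})$. Tight constraints have $x_i'=\Omega(1)$, so their slacks at $y$ are $O(n^{-1/2})$ in absolute value. In particular, $\tau=1+O(n^{-1/2})$ and $|\theta|=O(n^{-1/2})$. Since $\gamma_T=5/8$,

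$$\phi_T=1+\Lambda\big((3/8)^2+O(n^{-1/2})\big)\ge1.$$

By part 4 of Lemma 2, the wall $\phi_T-u_{T,i}z_{T,i}$ is tight whenever $u_{T,i}\ne0$. Thus $u_{T,i}z_{T,i}>0$, and we take $v=\operatorname{sign}(z_T)$, breaking ties arbitrarily.

Suppose instead that $x$ is a primal $(1/n)$-solution. Then $x^Ts'=c^Tx-y'^TAx=O(n^{-1/2})$. Let $x^+$ and $x^-$ be its components for the anchors $p_{T,i}-z_{T,i}$ and $p_{T,i}+z_{T,i}$. Approximate feasibility gives $x^++x^-=1+O(1/n)$.

If $u_{T,i}\neq0$, the anchor $p_{T,i}+u_{T,i}z_{T,i}$ has central slack at least $1$, because $\alpha_T\ge1$. Its multiplier is therefore $O(n^{-1/2})$. We take $v_i=\operatorname{sign}(x^+-x^-)$. ∎

## 4 Hiding the Patterns

A product $A^Ty$ can be computed from one *forward* product with each $W_j$. A product $Ax$ can be computed from one *backward* product with each $W_j^T$. The vectors submitted to these matrices are known as soon as the request is made. By Theorem 2, it remains to show that these products do not reveal $u_T$.

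### 4.1 Deterministic Algorithms

We use a theorem of Frankl and Rödl [20]. There is an absolute $\zeta>0$ such that, when $4$ divides $d$, every set of more than $(2-\zeta)^d$ vectors in $\{\pm1\}^d$ contains two orthogonal vectors.

**Lemma 3.** *Let $d$ be a multiple of $4$ with $Cq\log n\le d\le n$, where $C$ is a large absolute constant. For every subspace $V\subseteq\mathbb R^d$ of dimension at most $q$, there is a pattern $u$ with exactly $d/2$ nonzero entries and $\|\Pi_Vu\|\le\eta\|u\|$.*

*Proof.* Group the sign vectors by their inner products with an orthonormal basis of $V$, using intervals of length $\eta$. There are at most $n^{3q}$ groups, so some group has more than $(2-\zeta)^d$ members. Let $u$ be half the difference of two orthogonal members. It has $d/2$ nonzero entries, and $\|\Pi_Vu\|\le\eta\sqrt q\le\eta\|u\|$. ∎

Take $T=R+2$, and take $d=\Theta(Q\log n)$ as in Lemma 3 with $q=2Q+1$. Fix $u_1$ with $d/2$ nonzero entries. Algorithm 1 answers the requests. It treats the decoded output $v$ as a vector submitted to a fictitious matrix $W_{T+1}$ in round $R+1$.

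> **Algorithm 1: Adversary**
>
> For $k=1,\dots,R+1$:
>
> 1. Receive the requests of round $k$.
> 2. Let $\mathcal X$ and $\mathcal Y$ be the spans of the vectors submitted to $W_{k+1}$ and $W_{k+1}^T$ before round $k$.
> 3. Choose $u_{k+1}$ by Lemma 3, applied to the span of $\mathcal Y$ and all vectors submitted to $W_{k+2}$ up to and including round $k$.
> 4. Set $\overline W_{k+1}=(2/d)u_{k+1}u_k^T$ and $W_{k+1}=(I-\Pi_{\mathcal Y})\overline W_{k+1}(I-\Pi_{\mathcal X})$.
> 5. Answer with $W_j$ for $j\le k+1$, and with zero for $j>k+1$.

**Lemma 4.** *The final matrices agree with all answers and are compatible with the chosen patterns. The algorithm does not return a $(1/n)$-solution.*

*Proof.* Step 4 makes all earlier zero answers correct. The choices of $u_k$ and $u_{k+1}$ give $\|\Pi_{\mathcal X}u_k\|\le\eta\|u_k\|$ and $\|\Pi_{\mathcal Y}u_{k+1}\|\le\eta\|u_{k+1}\|$. Hence $\|W_{k+1}-\overline W_{k+1}\|\le2\eta$. The other compatibility conditions hold because all patterns have squared norm $d/2$.

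Finally, $|v^Tu_T|\le\eta d$. By Theorem 2(ii), a $(1/n)$-solution would give $v^Tu_T=d/2$. ∎

### 4.2 Randomized Algorithms

A rank-one matrix is exposed by random products, so we now hide the patterns in orthogonal matrices. Take

$$T=2R+2,\qquad d=\lceil CT^2Q\log n\rceil$$

for a large absolute constant $C$. Let $u_1$ be the all-ones vector and $w_1=u_1/\sqrt d$. Independently for each $j\ge2$, choose $u_j$ uniformly from $\{\pm1\}^d$, and then choose $w_j$ uniformly from the spherical cap

$$\{w:\ \|w\|=1,\ \|w-u_j/\sqrt d\|\le\eta\}.\tag{9}$$

Given these vectors, choose the $W_j$ independently, each uniform among the orthogonal matrices with $W_jw_{j-1}=w_j$.

The unit vectors $W_ju_{j-1}/\sqrt d$ and $u_j/\sqrt d$ are within $2\eta$ of each other. Composing $W_j$ with the plane rotation between them gives a matrix $\overline W_j$ satisfying (1). Every instance in this distribution is therefore compatible.

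We first bound what can be learned about a single vector $w$ distributed as $w_2$. Consider a player with two operations.

- **Ask.** Choose a vector $a$ and learn $a^Tw$.
- **Draw.** Choose a subspace $U$ of dimension at least $2$ and a number $\alpha\in[0,1)$. Receive a uniform unit vector $r\in U$, conditioned on $r^Tw\ge\alpha\|\Pi_Uw\|$. The *cost* of the draw is $-\log(1-\alpha^2)$.

**Lemma 5.** *Suppose an adaptive randomized player makes at most $q$ operations of each kind, where $1\le q\le d/2$. Let $V$ be the span of the asked vectors and $\mathcal I$ the total cost. Then*

$$\mathbb E\exp\Big(\frac d2\big(\|\Pi_Vw\|^2-\mathcal I\big)\Big)\le n^{O(q)}.$$

The equal coefficients of $\|\Pi_Vw\|^2$ and $\mathcal I$ are essential. A constant-factor loss would grow exponentially along the chain.

*Proof.* The area of a spherical cap is at least the volume of its base disk. The unit sphere in $\mathbb R^D$ has area at most $2D$ times the volume of the unit ball in $\mathbb R^{D-1}$. So for a uniform unit vector $r\in\mathbb R^D$,

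$$\Pr(r_1\ge\alpha)\ge\frac{(1-\alpha^2)^{(D-1)/2}}{2D}.\tag{10}$$

Modify the game so that draws return unconditioned uniform unit vectors of $U$. Let the player stop if its strategy becomes undefined. By (10), the original law has density at most $(2d)^qe^{d\mathcal I/2}$ with respect to the modified law. It therefore suffices to show $\mathbb E\exp(d\|\Pi_Vw\|^2/2)\le n^{O(q)}$ for a player who only asks.

Fix that player's randomness. We may assume that it asks exactly $q$ orthonormal vectors. Let $\xi\in\mathbb R^q$ be the answers and $\rho=\sqrt{1-\|\xi\|^2}$. Then $\|\Pi_Vw\|=\|\xi\|$, and $\xi$ determines the vector $\Pi_Vw$.

Suppose first that $w$ is uniform on the whole sphere. By rotational invariance, $\xi$ is distributed as its first $q$ coordinates, with density at most $d^{q/2}\rho^{d-q-2}$. Given $\xi$, the vector $w$ is uniform on a sphere of radius $\rho$ in an affine space of dimension $d-q$. Call this sphere the slice. We use three estimates.

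- A cap (9) contains at most a fraction $(\eta/\rho)^{d-q-1}$ of the slice. Indeed, their intersection lies on the boundary of a convex subset of a ball of radius $\eta$ in that affine space.
- A cap (9) has relative measure at least $\eta^{d-1}/(4d)$, by (10) and $\eta\le1/d$.
- The cap around $u/\sqrt d$ meets the slice only if $u/\sqrt d$ has component at least $\|\xi\|-\eta$ along $\Pi_Vw$. By Hoeffding's inequality, this holds for at most a fraction $e^{1-d\|\xi\|^2/2}$ of the sign vectors $u$.

The actual law of $w$ is the average of the uniform laws on these caps. Under it, the density of $\xi$ is therefore at most

$$4e\,d^{1+q/2}\,\eta^{-q}\,\rho^{-1}e^{-d\|\xi\|^2/2}.$$

The integral of $\rho^{-1}$ over the unit ball of $\mathbb R^q$ is half the area of the unit sphere in $\mathbb R^{q+1}$, which is $O(1)$. Since $d\le n$ and $\eta=n^{-2}$, the claim follows. ∎

**Lemma 6.** *On the distribution above, every $(R,Q)$-algorithm returns a $(1/n)$-solution with probability at most $1/n$.*

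*Proof.* Split each round into a forward round and a backward round. There are now $2R=T-2$ rounds.

**The law of an answer.** For each $j$, maintain subspaces $\mathcal X_j$ and $\mathcal Y_j=W_j\mathcal X_j$ on which $W_j$ and $W_j^T$ are known. We may assume that each forward query $a$ is a unit vector orthogonal to $\mathcal X_j$. Within a forward round, this orthogonalization does not use that round's answers. Put

$$\alpha=\frac{a^Tw_{j-1}}{\|\Pi_{\mathcal X_j^\perp}w_{j-1}\|},$$

with $\alpha=0$ if the denominator vanishes. Condition on all the $w_i$ and all earlier answers. By invariance of Haar measure, the answer is uniform on

$$\{r\in\mathcal Y_j^\perp:\ \|r\|=1,\ r^Tw_j=\alpha\|\Pi_{\mathcal Y_j^\perp}w_j\|\}.\tag{11}$$

Backward queries are symmetric.

Let $F_j(k)$ and $B_j(k)$ be the sums of $-\log(1-\alpha^2)$ over the forward and backward queries to $W_j$ in rounds $1,\dots,k$. Put $B_{T+1}=0$. Each query multiplies the squared norm of the unexplored part of $w_{j-1}$ by $1-\alpha^2$. After round $k$, therefore,

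$$\|\Pi_{\mathcal X_j}w_{j-1}\|^2=\|\Pi_{\mathcal Y_j}w_j\|^2=1-e^{-F_j(k)-B_j(k)}.\tag{12}$$

**Simulation by the game.** Fix $j\ge2$. A player who knows all $w_i$ with $i\ne j$ can simulate the algorithm in the game with $w=w_j$. It maintains the inner products of $w_j$ with $\mathcal Y_j$ and $\mathcal X_{j+1}$ as follows.

For a backward query to $W_j$ or a forward query to $W_{j+1}$, it asks the query vector and samples the answer itself.

For a forward query to $W_j$, it computes $\alpha$ from $w_{j-1}$ and draws $r'$ with parameters $U=\mathcal Y_j^\perp$ and $|\alpha|$. It picks a uniform unit vector $r''\in U$ orthogonal to $r'$, and asks both vectors. It answers with $r'\cos\vartheta+r''\sin\vartheta$, for the least $\vartheta\in[0,\pi]$ that satisfies the equation in (11).

Such a $\vartheta$ exists by continuity, and the player can compute it from the values it has asked. The procedure commutes with every orthogonal map of $U$ that fixes $\Pi_Uw_j$, so the answer is uniform on (11). Backward queries to $W_{j+1}$ are handled in the same way. If a draw would require $|\alpha|=1$, the player stops, and inequality (13) below is then vacuous.

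Now fix $k\le T-1$. Let the player simulate rounds $1,\dots,k-1$. It then asks the backward queries to $W_j$ and the forward queries to $W_{j+1}$ of round $k$. For $k=T-1$, it asks the decoded output $v$ instead. Let $V_{j,k}$ be the span of all asked vectors.

The player uses at most $4Q$ operations of each kind, at total cost $F_j(k-1)+B_{j+1}(k-1)$. Put $\beta=1/(16T^2)$. By Lemma 5, Markov's inequality, and the choice of $d$,

$$\|\Pi_{V_{j,k}}w_j\|^2\le F_j(k-1)+B_{j+1}(k-1)+\beta\tag{13}$$

fails with probability at most $n^{-2}$. There are at most $T^2\le n$ pairs $(j,k)$. So with probability at least $1-1/n$, all these inequalities hold. Assume that they do.

**Propagation.** We claim that

$$F_j(k),\ B_j(k)\le2k\beta\qquad\text{for all }j\ge k+2.\tag{14}$$

This is clear for $k=0$. Suppose round $k$ is forward and $j\ge k+2$. After this round, $\mathcal X_j\subseteq V_{j-1,k}$. By (12), (13), and the induction hypothesis,

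$$1-e^{-F_j(k)-B_j(k)}\le G:=F_{j-1}(k-1)+B_j(k-1)+\beta\le4T\beta.$$

Since $G\le1/2$, we have $-\log(1-G)\le G+G^2\le G+\beta$. A forward round leaves $B_j$ unchanged, so it cancels and

$$F_j(k)\le F_{j-1}(k-1)+2\beta\le2k\beta.$$

If round $k$ is backward, then $\mathcal Y_j\subseteq V_{j,k}$. The same calculation cancels $F_j$ and gives $B_j(k)\le B_{j+1}(k-1)+2\beta$. This proves (14).

Finally, apply (14) with $k=T-2$ and (13) with $(j,k)=(T,T-1)$:

$$(v^Tw_T)^2/d\le F_T(T-2)+\beta\le2T\beta<1/2.$$

If $v=u_T$, the left side would be at least $(1-\eta)^2>1/2$. By Theorem 2(ii), the output is not a $(1/n)$-solution. ∎

### 4.3 Total Complexity

*Proof of Theorem 1.* Before padding, the construction has $O(T^5d)$ constraints. This is $O(R^5Q\log n)$ in Section 4.1 and $O(R^7Q\log n)$ in Section 4.2. For $c_*$ small enough, it is at most $n/2$, as Section 3 requires. Theorem 2(i) gives the conditioning and the norm bounds. Lemmas 4 and 6 give parts (a) and (b). ∎

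Table 1 compares the resulting bounds with standard upper bounds. The second row follows from [6, Theorem 3.3], which needs Newton directions only to constant relative accuracy.

**Table 1.** Products needed for inverse-polynomial accuracy on $O(1)$-conditioned instances.

| Task | Algorithms | Products |
|---|---|---|
| One Newton system | CG | $O(\log n)$ |
| LO problem | Dual logarithmic barrier with CG | $O(\sqrt n\log n)$ |
| LO problem | One round, reading all of $A$ | at most $n$ |
| LO problem | All deterministic (this paper) | $\Omega((n/\log n)^{1/6})$ |
| LO problem | All randomized (this paper) | $\Omega((n/\log n)^{1/8})$ |
| LO problem | All randomized with $\operatorname{polylog}n$ rounds (this paper) | $\Omega(n/\operatorname{polylog}n)$ |

## 5 Implications for QIPMs

The framework of [7] inverts the indefinite matrix $M(\mu)$. Its condition number, the ratio of its extreme singular values, is not controlled by that of $H(\mu)$. Exchanging the primal and dual problems transfers our result to it.

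**Theorem 3.** *Parts (a) and (b) of Theorem 1 remain true, for accuracy $n^{-2}$, under the promise that $M(\mu)$ has condition number $O(1)$ for all $\mu\in(0,1]$.*

*Proof.* Take an instance from Section 3. A displacement of $y$ can be read from the changes of the slacks without knowing the $W_j$. The anchors give $z$ and $p$, and sums of opposite links give $h$. The clock and padding constraints give the other variables. Averaging over copies yields a public matrix $E$ with $EA^T=I$ and $\|E\|=O(1)$.

Let the columns of $Z$ be an orthonormal basis of $\ker E$, and define

$$A'=Z^T(I-A^TE),\qquad b'=A's^0,\qquad c'=x^0.$$

Then $A'Z=I$, $\|A'\|=O(1)$, and $\ker A'=\operatorname{range}A^T$. In particular, $b'=A'c$.

A product with $A'$ or its transpose costs one product with $A^T$ or $A$. The $z$-components of $Es^0$ vanish, so $b'$ does not depend on the hidden matrices. The new central path has primal vector $s(\mu)$ and dual slack $x(\mu)$. Its starting center $(s^0,0,x^0)$ is public, and its optimal value is $c^Tx^0-\mathrm{OPT}$.

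The new augmented matrix has diagonal block $X(\mu)^2$, so its norm is $O(1)$. To bound its inverse, consider

$$X^2a+A'^Ta'=r,\qquad A'a=r'.$$

Write $a=Zr'+a_0$ with $a_0\in\operatorname{range}A^T$. By Theorem 2(i),

$$\Omega(\|a_0\|^2)\le a_0^TX^2a_0=a_0^T(r-X^2Zr').$$

Hence both $a$ and $a'=Z^T(r-X^2a)$ have norm $O(\|r\|+\|r'\|)$. The condition number is $O(1)$.

It remains to convert solutions. If $\tilde x$ is a primal $\epsilon$-solution of the new problem, put $y=E(c-\tilde x)$. Then

$$c-A^Ty-\tilde x=ZA'(c-\tilde x)$$

has norm at most $\epsilon$. Since $b=Ax^0$, the vector $y$ is an $O(\epsilon\sqrt n)$-solution of the original problem.

If $\tilde y$ is a dual $\epsilon$-solution, put $\tilde s=x^0-A'^T\tilde y$. Then $A\tilde s=b$ and $c^T\tilde s\le\mathrm{OPT}+\epsilon$, so $\tilde s_+$ is an $O(\epsilon\sqrt n)$-solution. This conversion uses one more product and one more round, which only changes $c_*$. For $\epsilon=n^{-2}$, both conversions give $(1/n)$-solutions. ∎

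Multiplying the equality constraints by a fixed generic orthogonal matrix makes these instances dense and changes none of the conclusions. A matrix-free method that spends $\Theta(n^2)$ operations per product then needs $\widetilde\Omega(n^{13/6})$ operations if it is deterministic, and $\widetilde\Omega(n^{17/8})$ if it is randomized. Tildes suppress logarithmic factors.

For comparison, [7] states a cost of $\widetilde O(n\kappa\|A\|_F)$ queries to quantum random access memory per Newton system. On our instances $\kappa=O(1)$ and $\|A\|_F=O(\sqrt n)$. At that cost, $O(\sqrt n\log n)$ Newton steps take $\widetilde O(n^2)$ queries. If one accepts that subroutine bound, which we have not re-derived, the polynomial advantage argued in [7] against a CG-based IPM persists, with a smaller exponent, against every classical matrix-free method.

## 6 Conclusions

We showed that LO can require polynomially many matrix-vector products even when every Newton system on its central path has constant condition number. In our instances each linear system is easy. The difficulty lies in discovering, one stage at a time, which constraints are nearly active.

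The result has two limitations. First, it is an oracle lower bound. It does not bound the running time of classical algorithms that read individual entries of $A$, and so it is not an unconditional separation of quantum and classical time. Second, we do not know whether the exponents $1/6$ and $1/8$ are optimal when the number of rounds is unrestricted.

Determining these exponents, and their joint dependence on the condition number, is a natural next step. It would also be interesting to know whether the same chain remains hard when products can be requested in superposition.
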